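# Sharp Convergence Rates for Improper Reinforcement Learning with Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner holds $M$ base controllers for a discounted Markov decision process (MDP) and tunes a softmax mixture of them by gradient ascent with step size $\eta$. Zaki, Mohan, Gopalan and Mannor bounded the error after $t$ steps by $O(1/(c^2t))$, where $c$ is the smallest weight ever given to a controller used by the best mixture. They assumed $c>0$ and a statewise advantage condition, and later conjectured that the rate is $O(1/t)$.

We prove this rate with the optimal constant. For every MDP with bounded rewards, on any state space, the value converges to that of a first-order stationary mixture, with error at most $(M/4+o(1))/(\eta t)$. The limit is the optimum whenever stationary mixtures are optimal, which is strictly weaker than the statewise condition. Under the statewise condition we also show that the worst-case number of steps to reach error $\varepsilon$ is $\Theta(\varepsilon^{-(M-1)})$ for each $M\ge3$. Finally, under an averaged form of the condition, we prove global convergence when each gradient is estimated from one rollout.

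## 1 Introduction

Several reasonable controllers for a system are often available before a good model of it is. One can then draw a controller at random in each round and learn the sampling distribution. The result may outperform every base controller, so the learning is called *improper*.

Zaki et al. [1] proposed learning this distribution by softmax policy gradient (PG). For finite MDPs and $\eta=(1-\gamma)^2/(7\gamma^2+4\gamma+5)$, their main theorem gives

$$V^{\pi^*}(\rho)-V^{\pi_t}(\rho)\le\frac{M}{\eta t}\cdot\frac{1}{c^2(1-\gamma)}\Big\|\frac{d_\mu^{\pi^*}}{\mu}\Big\|_\infty^2\Big\|\frac1\mu\Big\|_\infty,\qquad c=\inf_t\min_{m:\pi^*_m>0}\pi_t(m).\tag{1}$$

Here $\mu$ and $\rho$ are the initial distributions used for training and evaluation. The proof uses two hypotheses stated in their appendix. One is that $\pi^*$ has nonnegative advantage over every mixture at every state. The other is that $c>0$. Since $c$ depends on the whole trajectory, (1) alone does not imply convergence. The conference version [2] conjectures both that $c>0$ and that the rate is $O(1/t)$.

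**Overview of the approach.** We compare the current value with the limiting value, instead of comparing the current mixture with $\pi^*$. The value is an analytic function of the mixture, and this gives a Łojasiewicz inequality whose constant involves no mixture weights. A second inequality shows that the iterates cannot stay away from the stationary mixtures. For explicit finite-time bounds we follow the quantities $e^{-\theta_m}$, where $\theta$ is the vector of logits.

**Our Contributions.**

1. We prove an $O(1/t)$ rate to a stationary value with neither hypothesis of [1] (Theorem 5.1). The leading constant is sharp. The result covers arbitrary state spaces and state-dependent mixtures.
2. We deduce the rate conjectured in [2], and remove $c$ and $\|d_\mu^{\pi^*}/\mu\|_\infty$ from the leading term of (1) (Corollary 5.2). Our hypothesis allows a mixture to beat every base controller. We show that the hypothesis of [1] never does (Lemma 4.2).
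3. We give explicit bounds, valid for all $t$ and free of $c$, together with a lower bound that matches their exponent (Theorems 5.5 and 5.6). These results also settle the conjecture on $c$ in the setting of [1], for $M\ge3$. It holds when the optimum is unique and can fail under ties.
4. We prove almost sure global convergence and a finite-time bound with estimated gradients (Theorem 5.7). Guarantees of this kind were left open in [1].

### 1.1 Related Work

For *tabular* softmax PG, Agarwal et al. [3] proved asymptotic optimality. Mei et al. [4] obtained an $O(1/t)$ rate with a trajectory-dependent constant, and Liu et al. [5] extended it to all constant step sizes. These arguments rely on the value improving at every state, which can fail for mixtures [2]. In Markov potential games, the asymptotic result of Zhang et al. [6] assumes isolated stationary policies. We need no such assumption, and to our knowledge the constant in Theorem 5.1 is new even in the tabular case.

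For *mixtures*, [2] also analyzes actor-critic methods. Its global guarantee there concerns a natural-gradient method and includes approximation errors. Optimizing a state-independent mixture is NP-hard in general [7].

On the negative side, Li et al. [8] constructed large MDPs on which softmax PG is exponentially slow. Closest to Theorem 5.6 are the bandit lower bounds of Wang et al. [9] and Huang et al. [10]. In particular, [9] proves an $\Omega(x^{-(M-1)})$ delay when the best arm starts with probability $x$. Our example uses the same mechanism: one suboptimal logit absorbs what the others lose. Those results require non-uniform starts, whereas ours starts uniformly and has a matching upper bound.

Several tools come from earlier work.

- Comparing orders of vanishing along an arc is the classical argument for the Bochnak–Łojasiewicz inequality [11].
- The ratio monitored in Appendix C.3 is modelled on the control functions of [12] and the normalized margins of [13, 14].
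- Conservation of the logit sum is used in [3, 15]. The evolution of $e^{-\theta_m}$ for bandit gradient flow appears in [16].
- Smoothness of order $(1-\gamma)^{-2}$ via likelihood ratios follows [17].

Do, Jentzen and Kuckuck [18] recently proved non-oscillation of definable gradient flows. That theorem concerns continuous time, and we do not use it. Almost sure convergence of stochastic softmax PG is known for bandits and finite-horizon tabular MDPs [19, 20].

## 2 Motivating Examples

Both examples use a two-step task. Choosing controller $m$ at the start state earns nothing and leads to state $m$. Choosing $m'$ there earns $W_{mm'}$ and ends the episode. A mixture $\pi$ has value $\gamma\pi^\top W\pi$ at the start state.

### 2.1 A Task That Rewards Mixing

Let $W_{mm'}=1-w_m\mathbb 1\{m=m'\}$ with $w_m\in(0,1]$. The value $\gamma(1-\sum_mw_m\pi_m^2)$ is concave. Its maximizer $\pi_m\propto1/w_m$ is strictly better than every base controller. By Lemma 4.2, this task violates the hypothesis behind (1). It satisfies our Condition (Q) below with $\kappa=1$.

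### 2.2 A Task with a Spurious Stationary Mixture

Let $W=I$ and let $\mu$ be uniform over the states. The objective is a positive multiple of $\|\pi\|^2$ plus a constant. The uniform mixture is its minimizer and has zero gradient, so PG started there never moves, although $c=1/M$. Without some hypothesis on the objective, we can therefore ask only for a stationary value.

## 3 Problem Statement and Notation

Consider an MDP with measurable state and action spaces, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\mu$. Put $H=1/(1-\gamma)$ and $G=H^2$. We are given $M\ge2$ stationary controllers.

**Mixtures.** Fix a measurable partition of the states into $B$ cells, and let $b(s)$ be the cell of $s$. A mixture is a point $\pi=(\pi_{bm})$ of the product $\Pi$ of $B$ probability simplices. At state $s$ it invokes controller $m$ with probability $\pi_{b(s)m}$. The setting of [1] is $B=1$, where we drop the index $b$. Tabular PG has one cell per state and one controller per action.

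Write $f(\pi)=V^\pi(\mu)$ and $V^*=\max_\Pi f$. Let $d^\pi_\mu$ be the normalized discounted state distribution. Let $\tilde Q^\pi(s,m)$ be the value of invoking $m$ once and then following $\pi$, and put $\tilde A^\pi(s,m)=\tilde Q^\pi(s,m)-V^\pi(s)$. Define

$$A_{bm}(\pi)=H\,\mathbb E_{s\sim d_\mu^\pi}\big[\mathbb 1\{b(s)=b\}\tilde A^\pi(s,m)\big],\qquad\Gamma(\pi)=\max_{b,m}A_{bm}(\pi).$$

Since $\sum_m\pi_{bm}A_{bm}=0$, we have $\Gamma\ge0$. We call $\pi$ **stationary** if $\Gamma(\pi)=0$. Equivalently, no feasible direction in $\Pi$ increases $f$ to first order. This is stronger than vanishing of the softmax gradient, which occurs at every vertex of $\Pi$.

**Two conditions for $B=1$.** The first is the setting of [1], including its Assumption 2.

> **(P)** The MDP is finite, $\mu$ has full support, and an optimal mixture $\pi^*$ satisfies $\sum_m\pi^*_m\tilde A^\pi(s,m)\ge0$ for all $s$ and $\pi$.

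The second is an averaged version, the analogue for maximization of weak quasi-convexity [21].

> **(Q)** For some optimal $\pi^*$ and some $\kappa\ge1$, we have $\sum_m\pi^*_mA_m(\pi)\ge(V^*-f(\pi))/\kappa$ for all $\pi$.

Every concave $f$ satisfies (Q) with $\kappa=1$. Under (Q), every stationary mixture is optimal.

## 4 Learning the Mixture by Gradient Ascent

For $\theta\in\mathbb R^{B\times M}$, let $\pi_\theta$ be the row-wise softmax of $\theta$, and let $F(\theta)=f(\pi_\theta)$.

> **Algorithm 1 (Softmax PG [1]).** For $t=1,2,\dots$, play $\pi_t=\pi_{\theta_t}$ and set $\theta_{t+1}=\theta_t+\eta\nabla F(\theta_t)$.

We always take $0<\eta\le(1-\gamma)^2$, which includes the step size in (1). Write $\delta_t=V^*-f(\pi_t)$. Unmarked norms are Euclidean. Put $g_{bm}(\pi)=\pi_{bm}A_{bm}(\pi)$ and

$$\operatorname{Var}_\pi(u)=\sum_b\operatorname{Var}_{m\sim\pi_b}(u_{bm}),\qquad N(\pi)=\big(\|g\|^2-\operatorname{Var}_\pi(g)\big)^{1/2}.$$

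A variance is at most a quarter of the squared range. Hence $\operatorname{Var}_\pi(u)\le\|u\|^2/2$ and $N^2\le\|g\|^2\le2N^2$.

**Lemma 4.1 (Regularity and ascent).** The functions $f$ and $A$ are real analytic on a neighborhood of $\Pi$. We have $\nabla F=g$, $|A_{bm}|\le G(1-\pi_{bm})$ and $|u^\top\nabla^2F(\theta)u|\le G\operatorname{Var}_{\pi_\theta}(u)$. Moreover,

$$F(\theta+\eta g)-F(\theta)\ge\eta\max\{N^2,\tfrac34\|g\|^2\}.\tag{2}$$

**Lemma 4.2 (Consequences of the statewise condition).** Assume (P).

(a) Condition (Q) holds with $\kappa=H\|d_\mu^{\pi^*}/\mu\|_\infty$.

(b) For all $\rho$ and $\pi$, we have $0\le V^{\pi^*}(\rho)-V^\pi(\rho)\le\|\rho/\mu\|_\infty(V^*-f(\pi))$.

(c) The gaps $\Delta_m=-\mathbb E_{s\sim\mu}\tilde A^{\pi^*}(s,m)$ are nonnegative, and controller $m$ is optimal if $\Delta_m=0$. For every $i$ with $\pi^*_i>0$ and every $\pi$,

$$\sum_m\pi_m\Delta_m\le V^*-f(\pi)\le G(1-\pi_i).$$

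In particular, every controller used by $\pi^*$ is optimal by itself.

Both lemmas are proved in Appendix B.

## 5 Convergence Results

### 5.1 Guarantees with Exact Gradients

Let $C_M=\lfloor M^2/4\rfloor/M\le M/4$.

**Theorem 5.1 (Convergence of Softmax PG).** For every MDP, set of controllers, partition and initialization, the values $f(\pi_t)$ are nondecreasing. Their limit $V_\infty$ has the following properties.

(a) Some limit point of $(\pi_t)$ is stationary, so $V_\infty$ is the value of a stationary mixture.

(b) $\displaystyle\limsup_{t\to\infty}\ \eta t\,\big(V_\infty-f(\pi_t)\big)\le B\,C_M.$

For every $B,M,\gamma$ and $\eta$, equality holds in (b) on some finite MDP with uniform initialization.

Together with Lemma 4.2, this gives the following.

**Corollary 5.2.** If every stationary mixture is optimal, then $\delta_t\le(BC_M+o(1))/(\eta t)$. In particular, under (P) and with no assumption on $c$,

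$$V^{\pi^*}(\rho)-V^{\pi_t}(\rho)\le\frac{M}{\eta t}\cdot\frac{1+o(1)}4\Big\|\frac\rho\mu\Big\|_\infty.$$

**Note 1.** When $c>0$, this leading constant is smaller than the one in (1) by a factor of at least $4H\|d_\mu^{\pi^*}/\mu\|_\infty^2/c^2$. The $o(1)$ term depends on the instance. Theorem 5.6 shows that it must.

*Proof sketch of Theorem 5.1.* Part (b) follows from (2) and the next inequality.

**Lemma 5.3 (Uniform Łojasiewicz inequality).** Let $v\in\mathbb R$ and $C>BC_M$. There is $\psi_0>0$ such that $(v-f(\pi))^2\le CN(\pi)^2$ whenever $\pi$ has positive entries and $|v-f(\pi)|\le\psi_0$.

For part (a), let $U_a$ be the set of $\theta$ with zero row sums and $\Gamma(\pi_\theta)\ge a$.

**Lemma 5.4 (Away from stationarity).** Fix $v\in\mathbb R$ and $a>0$, and write $\psi=v-F$. There are $\lambda,\psi_1\in(0,1)$ and $R_0$ such that every $\theta\in U_a$ with $\|\theta\|\ge R_0$ satisfies:

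(i) $\langle\theta,g\rangle\le\lambda\|\theta\|N$;

(ii) $\|\theta\|N\ge\psi\log(1/\psi)$, provided $0<\psi\le\psi_1$.

If the iterates stayed in $U_a$, these inequalities with $v=V_\infty$ would force $\log(1/\psi)/\|\theta\|\to\infty$. However, (2) keeps this ratio bounded on $U_a$. Appendix C gives the full proof. ∎

We next give bounds that are explicit at every step.

**Theorem 5.5 (Finite-time bounds).** Let $B=1$ and let $\pi_1$ be uniform.

(a) Under (Q), $\ \delta_t\le27\kappa G\,(\eta Gt)^{-1/M}$ for all $t\ge1$.

(b) Under (P), with $M\ge3$ and $\kappa$ as in Lemma 4.2, $\ \delta_t\le27\kappa G\,(\eta Gt)^{-1/(M-1)}$ for all $t\ge1$.

(c) Suppose in (b) that the optimal mixture is unique. Then it is a single controller $i$, the gap $\Delta=\min_{m\ne i}\Delta_m$ is positive, and

$$c\ge\frac1{8M^2}\Big(\frac{\Delta}{18\kappa G}\Big)^{M-2}.$$

**Theorem 5.6 (Matching lower bound).** For every $M\ge3$ and $\varepsilon\in[0,1/12]$, there is a two-state MDP satisfying (P), with $\gamma=1/2$, uniform $\mu$ and $d_\mu^{\pi^*}=\mu$, on which uniformly initialized Softmax PG behaves as follows.

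(a) If $\varepsilon>0$, the optimum is unique, $\Delta=\varepsilon/2$, $c\le144(5\varepsilon)^{M-2}$, and

$$\delta_t\ge\varepsilon/4\qquad\text{for all }t\le\frac{(5\varepsilon)^{-(M-1)}}{12\eta}.$$

(b) If $\varepsilon=0$, two controllers are optimal, and $c=0$ for a mixture $\pi^*$ that satisfies (P).

**Note 2.** The exponents in Theorem 5.5(b) and (c) are therefore optimal. For $\varepsilon=1/20$, the error remains at least $1/80$ for $4^{M-1}/(12\eta)$ steps. Thus a small state space and a short horizon do not prevent exponential dependence on $M$.

Both theorems are proved in Appendix D.

### 5.2 Guarantees with Estimated Gradients

Let $B=1$. We use a standard random-horizon REINFORCE estimator in place of the perturbation estimator of [1]. Below, $e_m$ is the $m$th unit vector.

> **Algorithm 2.** Set $\theta_1=0$ and fix deterministic $\alpha_t\in(0,1]$. In round $t$:
> 1. Draw independent $\tau,\tau'$, each equal to $k\ge0$ with probability $(1-\gamma)\gamma^k$.
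> 2. Run $\pi_t$ from $\mu$ through step $\tau+\tau'$, recording the controllers $m_k$ and rewards $r_k$.
> 3. Set $\theta_{t+1}=\theta_t+\alpha_t\,r_{\tau+\tau'}\,(e_{m_\tau}-\pi_t)$.

Write $Z_t=\sum_me^{\theta_t(m)}$.

**Theorem 5.7.** Assume (Q).

(a) If $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, then $f(\pi_t)\to V^*$ almost surely.

(b) For every $T$ and $p\in(0,1/2)$, with probability at least $1-2p$,

$$\frac{\sum_{t\le T}(\alpha_t/Z_t)\,\delta_t}{\sum_{t\le T}\alpha_t/Z_t}\le\frac{6\kappa G\,\big(1+\sum_{t\le T}\alpha_t^2\big)}{p^2\,\big(\sum_{t\le T}\alpha_t\big)^{1/M}}.$$

The learner knows the weights $\alpha_t/Z_t$ and can sample its output according to them. With $\alpha_t=T^{-1/2}$, the bound is $12\kappa Gp^{-2}T^{-1/(2M)}$. The proof is in Appendix E.

## 6 Conclusion and Discussion

Softmax PG over a set of controllers has two time scales. On each fixed instance it eventually approaches a stationary value at rate $1/t$, with a universal constant. Across instances satisfying (P), reaching error $\varepsilon$ takes order $\varepsilon^{-(M-1)}$ steps in the worst case.

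Some questions remain. We have not shown that the mixtures themselves always converge. Under (Q) alone, the worst-case exponent lies between $M-1$ and $M$. We also do not know whether the stochastic rate is optimal, or whether Theorem 5.1(a) holds with estimated gradients.

## Appendix A. Glossary

| Symbol | Meaning |
|---|---|
| $H,\ G,\ C_M$ | $1/(1-\gamma)$, $\ H^2$, $\ \lfloor M^2/4\rfloor/M$ |
| $f,\ F$ | value as a function of the mixture and of the logits |
| $A,\ \Gamma$ | averaged advantages and their maximum |
| $g,\ N$ | logit gradient and its variance-corrected norm |
| $\delta_t,\ \psi$ | $V^*-f(\pi_t)$ and $v-F$ |
| $x_m,\ Z$ | $e^{-\theta_m}$ and $\sum_me^{\theta_m}$ |

Adding a constant to a row of $\theta$ changes neither the policy nor the gradient, and both algorithms preserve row sums. We therefore assume throughout that all iterates have zero row sums.

## Appendix B. Proofs for Section 4

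We use the performance difference identity [22]. For any initial distribution $\nu$,

$$V^{\pi'}(\nu)-V^\pi(\nu)=H\,\mathbb E_{s\sim d_\nu^{\pi'}}\sum_m\pi'_{b(s)m}\tilde A^\pi(s,m).\tag{3}$$

**Proof of Lemma 4.1.** We have $f(\pi)=\sum_n\gamma^n\mu P_\pi^nr_\pi$, where the kernel $P_\pi$ and the reward $r_\pi$ are linear in $\pi$. This series of polynomials converges locally uniformly on the complex domain $\max_b\sum_m|\pi_{bm}|<1/\gamma$. So $f$ is analytic near $\Pi$.

By (3), the derivative of $f$ in a feasible direction $\xi$ is $\langle A(\pi),\xi\rangle$. In particular, $A_{bm}$ is the derivative in the direction $e_m-\pi_b$ of row $b$, so it is analytic. The chain rule gives $\nabla F=g$. Since $\tilde Q^\pi\in[0,H]$, we have $|\tilde A^\pi(s,m)|\le H(1-\pi_{b(s)m})$. Thus $|A_{bm}|\le G(1-\pi_{bm})$ and $\|g\|_\infty\le G/4$.

For the Hessian, consider a trajectory of $\pi_\theta$ with cells $b_k$ and controllers $m_k$. Set

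$$Y_n=\sum_{k=0}^n\big(u_{b_km_k}-\langle\pi_{b_k},u_{b_k}\rangle\big),\qquad\Sigma_n=\sum_{k=0}^n\operatorname{Var}_{m\sim\pi_{b_k}}(u_{b_km}).$$

The likelihood ratio of steps $0,\dots,n$ under $\theta+zu$ has second derivative $Y_n^2-\Sigma_n$ at $z=0$. Hence

$$u^\top\nabla^2F\,u=\sum_n\gamma^n\,\mathbb E\big[r_n(Y_n^2-\Sigma_n)\big].$$

Termwise differentiation is valid because the differentiated terms are uniformly $O(n^2\gamma^n)$. Since $Y_n$ is a martingale, $\mathbb EY_n^2=\mathbb E\Sigma_n\le(n+1)\operatorname{Var}_\pi(u)$. Both $\mathbb E[r_nY_n^2]$ and $\mathbb E[r_n\Sigma_n]$ therefore lie in $[0,(n+1)\operatorname{Var}_\pi(u)]$. The Hessian bound follows from $\sum_n(n+1)\gamma^n=G$.

Finally, $\eta G\le1$, so Taylor's theorem gives

$$F(\theta+\eta g)-F(\theta)\ge\eta\|g\|^2-\tfrac\eta2\operatorname{Var}_{\pi'}(g),$$

where $\pi'$ is the softmax of a point on the step. Each logit moves by at most $1/4$, so $\pi'\le e^{1/2}\pi$ entrywise. A variance is the minimum mean squared deviation from a constant, so $\operatorname{Var}_{\pi'}(g)\le2\operatorname{Var}_\pi(g)$. Also $\operatorname{Var}_{\pi'}(g)\le\|g\|^2/2$. These two bounds give (2). ∎

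**Proof of Lemma 4.2.** Put $a(s)=\sum_m\pi^*_m\tilde A^\pi(s,m)\ge0$. Since $Hd_\mu^\pi\ge\mu$,

$$\sum_m\pi^*_mA_m(\pi)\ge\mathbb E_\mu a\ge\|d_\mu^{\pi^*}/\mu\|_\infty^{-1}\,\mathbb E_{d_\mu^{\pi^*}}a.$$

By (3), the last expectation is $(V^*-f(\pi))/H$. This proves (a). Identity (3) also gives $V^{\pi^*}(s)\ge V^\pi(s)$ for every $s$, which proves (b).

For (c), take $\pi=(1-z)\pi^*+ze_m$ with $z\in(0,1)$. The advantages of $\pi$ average to zero under $\pi$, so $(1-z)a(s)+z\tilde A^\pi(s,m)=0$. Hence $\tilde A^\pi(s,m)\le0$, and letting $z\to0$ gives $\tilde A^{\pi^*}(s,m)\le0$. These advantages average to zero under $\pi^*$, so they vanish on its support. By (3),

$$V^*-f(\pi)=H\,\mathbb E_{s\sim d_\mu^\pi}\sum_m\pi_m\,|\tilde A^{\pi^*}(s,m)|.$$

The two bounds now follow from $Hd_\mu^\pi\ge\mu$ and $|\tilde A^{\pi^*}|\le H$. If $\Delta_m=0$, then $\tilde A^{\pi^*}(\cdot,m)\equiv0$ because $\mu$ has full support, so $f(e_m)=V^*$. ∎

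## Appendix C. Proof of Theorem 5.1

We use two standard facts.

- **Curve selection [23].** If $p$ lies in the closure of a semianalytic set $E$, there is a real-analytic arc $\pi(z)$, $|z|<1$, with $\pi(0)=p$ and $\pi(z)\in E$ for $z>0$.
- **O-minimality [24].** The structure $\mathbb R_{\mathrm{an},\exp}$, generated by restricted analytic functions and the exponential, is o-minimal. Thus definable subsets of $\mathbb R$ are finite unions of points and intervals, and definable families of nonempty sets admit definable selections. A definable function on a ray is eventually $C^1$, and its derivative has a limit in $[-\infty,\infty]$.

Single letters $i,j$ denote index pairs $(b,m)$. Given $p\in\Pi$ and an array $w$, let $\bar w$ be obtained by replacing, in each row $b$, the entries on $\operatorname{supp}p_b$ by their arithmetic mean. Then $\|w\|^2-\|\bar w\|^2$ is the sum of squared deviations from these means, which is at least $\operatorname{Var}_p(w)$. So

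$$\|\bar w\|^2\le\|w\|^2-\operatorname{Var}_p(w).\tag{4}$$

### C.1 Proof of Lemma 5.3

Suppose the lemma fails. Then the semianalytic set

$$E=\{\pi\in\Pi:\ \pi>0,\ CN(\pi)^2<(v-f(\pi))^2\}$$

has a closure point $p$ with $f(p)=v$. Take an analytic arc $\pi(z)$ from $p$ into $E$, and let $\psi(z)=v-f(\pi(z))$.

At $z=0$, the function $\psi$ vanishes to a finite order $d\ge1$. Each $\pi_i$ vanishes to a finite order $k_i\ge0$, with $k_i=0$ on $\operatorname{supp}p$.

The array $w(z)=g(\pi(z))/\psi(z)$ is bounded for $z>0$, by the definition of $E$. Its entries are quotients of analytic functions, so it has a limit $w$ as $z\downarrow0$. This limit has zero row sums. By (4),

$$\|\bar w\|^2\le\lim_{z\downarrow0}N^2/\psi^2\le1/C.\tag{5}$$

The chain rule gives

$$\frac{z\psi'(z)}{\psi(z)}=-\sum_iw_i(z)\frac{z\pi_i'(z)}{\pi_i(z)}.$$

In the limit, $d=-\sum_ik_iw_i=-\sum_ik_i\bar w_i$. If $k_i>d$, then $\bar w_i=w_i=0$, because $|g_i|\le G\pi_i$. Let $\ell_b$ be the total absolute value of the negative entries in row $b$ of $\bar w$. We conclude that $\sum_b\ell_b\ge1$.

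The positive entries of row $b$ also total $\ell_b$. If $\ell_b>0$ and the row has $n$ negative entries, Cauchy–Schwarz gives

$$\|\bar w_b\|^2\ge\frac{\ell_b^2}{n}+\frac{\ell_b^2}{M-n}\ge\frac{\ell_b^2}{C_M}.$$

Hence $\|\bar w\|^2\ge\sum_b\ell_b^2/C_M\ge1/(BC_M)$, contradicting (5). ∎

### C.2 Proof of Lemma 5.4

**(i)** Note that $N>0$ on $U_a$. If (i) fails, there is a sequence in $U_a$ along which

$$\|\theta\|\to\infty,\qquad\liminf\big\langle\theta/\|\theta\|,\ g/N\big\rangle\ge1.$$

Pass to a subsequence on which $\theta/\|\theta\|\to u$, $g/N\to q$ and $\pi_\theta\to p$, and on which a fixed index $i$ has $A_i\ge a$. For $j=(b,m)$, put

$$D_j=\lim\frac{-\log\pi_j}{\|\theta\|}=\max_{m'}u_{bm'}-u_j.$$

On $\operatorname{supp}p$ we have $D_j=0$, so $u$ is constant on each $\operatorname{supp}p_b$. Therefore $\langle u,\bar q\rangle=\langle u,q\rangle\ge1$. Since $\|u\|=1$, and $\|\bar q\|\le1$ by (4), we get $\bar q=u$.

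The array $u$ is nonzero and has zero row sums, so it has a negative entry. Let $j$ be any index with $u_j<0$. Then $D_j>0$, so $j\notin\operatorname{supp}p$ and

$$q_j=u_j<0.\tag{6}$$

It follows that $N=O(|g_j|)=O(\pi_j)$. Since $a\pi_i\le g_i\le\sqrt2N$, we obtain $\pi_i=O(\pi_j)$, and so $D_i\ge D_j>0$.

In particular, the row of $u$ containing $i$ is not constant, so it has a negative entry. Choose $j$ in this row. Then $D_i\ge D_j$ says that $u_i\le u_j<0$. Applying (6) to $i$ gives $q_i<0$, which contradicts $g_i>0$.

**(ii)** Apply Lemma 5.3 with $C=2BC_M$, and set $\psi_1=\min\{\psi_0,1/2\}$. It suffices to show that

$$E'=\{\theta\in U_a:\ 0<\psi\le\psi_1,\ \|\theta\|N<\psi\log(1/\psi)\}$$

is bounded. By Lemma 4.1, $E'$ is definable in $\mathbb R_{\mathrm{an},\exp}$. If it is unbounded, there is a definable $C^1$ curve $\theta(R)\in E'$ with $\|\theta(R)\|=R$ for all large $R$.

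Each coordinate of $\theta'(R)$ has a limit. By l'Hôpital's rule, the corresponding coordinate of the bounded array $\theta(R)/R$ has the same limit. Thus $\theta'=\theta/R+o(1)$.

Let $h(R)=\log(1/\psi(\theta(R)))>0$, and fix $\lambda'\in(\lambda,1)$. By (i) and the definition of $E'$, for large $R$,

$$h'=\frac{\langle g,\theta'\rangle}{\psi}\le(\lambda+o(1))\frac N\psi\le\lambda'\frac hR.$$

Hence $h=O(R^{\lambda'})$, and so $N/\psi<h/R\to0$. Lemma 5.3 gives $N/\psi\ge C^{-1/2}$, a contradiction. ∎

### C.3 Completing the proof

By (2), the values are nondecreasing and $g_t\to0$. Take $v=V_\infty$. In this subsection, write $\psi^{(t)}=v-f(\pi_t)$, which decreases to $0$.

**Part (b).** Fix $C>BC_M$. For large $t$, Lemma 5.3 and (2) give

$$\psi^{(t+1)}\le\psi^{(t)}-\eta\,(\psi^{(t)})^2/C.$$

So either $\psi^{(t)}$ is eventually zero, or $1/\psi^{(t+1)}\ge1/\psi^{(t)}+\eta/C$ for all large $t$. In both cases $\limsup_t\eta t\psi^{(t)}\le C$. Now let $C\downarrow BC_M$.

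**Part (a).** Since $\Pi$ is compact and $\Gamma$ is continuous, it suffices to show that $\liminf_t\Gamma(\pi_t)=0$. Suppose instead that $\theta_t\in U_a$ for some $a>0$ and all large $t$.

Put $R_t=\|\theta_t\|$. Every entry of $\pi_t$ is at least $e^{-2R_t}/M$, so $\|g_t\|\ge ae^{-2R_t}/M$. This forces $R_t\to\infty$. Also $\psi^{(t)}\ge\frac34\eta\|g_t\|^2>0$ by (2). Therefore

$$h_t:=\log(1/\psi^{(t)})\le4R_t+O(1).\tag{7}$$

Set $y_t=\eta N(\pi_t)/R_t$, which tends to $0$. For large $t$, inequality (2) and Lemma 5.4(ii) give

$$h_{t+1}-h_t\ge\frac{\psi^{(t)}-\psi^{(t+1)}}{\psi^{(t)}}\ge\frac{\eta N(\pi_t)^2}{\psi^{(t)}}\ge y_th_t.$$

Lemma 5.4(i) gives $R_{t+1}^2\le R_t^2(1+2\lambda y_t+2y_t^2)$, so

$$\log(R_{t+1}/R_t)\le\lambda y_t+y_t^2.$$

Since $R_t\to\infty$, it follows that $\sum_ty_t=\infty$. For large $t$, the last two displays give

$$\log\frac{h_{t+1}}{R_{t+1}}-\log\frac{h_t}{R_t}\ge\log(1+y_t)-\lambda y_t-y_t^2\ge\frac{1-\lambda}2y_t.$$

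Thus $h_t/R_t\to\infty$, contradicting (7).

**Sharpness.** Take $B$ absorbing states, one per cell, with $\mu$ uniform. Let $n=\lfloor M/2\rfloor$ controllers earn $0$ and the others earn $1$.

By symmetry, each cell gives the same total weight $y$ to the bad controllers, and the error is $Hy$. In one step, a good logit rises by $\eta Hy(1-y)/(B(M-n))$ and a bad logit falls by $\eta Hy(1-y)/(Bn)$. The odds $\omega=(1-y)/y$ therefore satisfy

$$\omega_{t+1}=\omega_t\exp\Big(\frac{\eta H\,y(1-y)}{BC_M}\Big).$$

It follows that $y\to0$ and $\omega_{t+1}-\omega_t\to\eta H/(BC_M)$. Hence $\eta t\cdot Hy\to BC_M$. ∎

## Appendix D. Proofs of the Finite-Time Bounds

Here $B=1$ and $\theta_1=0$. Put $x_m=e^{-\theta_m}$. Then

$$\prod_mx_m=1,\qquad x_m\pi_m=\frac1Z,\qquad Z=\sum_j\prod_{m\ne j}x_m\ge M.\tag{8}$$

A superscript $+$ denotes the next iterate. Let $z_m=\eta g_m$, so that $x_mz_m=\eta A_m/Z$. For $|z|\le1$ we have $1-z\le e^{-z}\le1-z+z^2\le1+2|z|$. Hence

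$$x_m-\frac{\eta A_m}Z\le x_m^+\le x_m-\frac{\eta A_m}Z+x_mz_m^2\le x_m+\frac{2\eta|A_m|}Z.\tag{9}$$

Summing (2) gives

$$\sum_t\eta^2\|g_t\|^2\le\tfrac43\eta\delta_1\le\tfrac43.\tag{10}$$

### D.1 Proof of Theorem 5.5

Let $\Phi=\sum_m\pi^*_mx_m$, so that $\Phi_1=1$. By (9) and (Q),

$$\Phi_{t+1}\le(1+\eta^2\|g_t\|^2)\Phi_t-\frac{\eta\delta_t}{\kappa Z_t}.$$

By (10), the product of all the factors $1+\eta^2\|g_t\|^2$ is at most $e^{4/3}<4$. Dividing by the partial products and telescoping gives

$$\Phi_t\le4,\qquad\sum_t\frac{\eta\delta_t}{Z_t}\le4\kappa.$$

Fix $T$ with $\delta_T>0$, and put $X=9\kappa G/\delta_T\ge9$. Since $\delta_t$ is nonincreasing,

$$\sum_{t\le T}\frac{\eta G}{Z_t}\le\frac{4X}9.\tag{11}$$

By (9), every $x_m$ is at most $1+8X/9\le X$ through time $T$.

**(a)** By (8), $Z_t\le MX^{M-1}$ for $t\le T$. Then (11) gives $\eta GT\le\frac49MX^M\le(3X)^M$, which is the claim.

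**(b)** We show that

$$Z_t\le2M^2X^{M-2}\qquad(t\le T).\tag{12}$$

At time $t$, let $j$ maximize $\pi_j$, so that $Z_t\le M/x_j$. Since $\Phi_t\le4$, some $i\in\operatorname{supp}\pi^*$ has $x_i\le4$.

If $i\ne j$, then $1/x_j=\prod_{m\ne j}x_m\le4X^{M-2}$.

If $i=j$, Lemma 4.2(c) gives $1-\pi_j\ge\delta_T/G\ge1/X$. Some $m\ne j$ therefore has $\pi_m\ge1/(MX)$, and so $x_m\le MXx_j$. By (8), $1\le Mx_j^2X^{M-1}$. Since $M\ge3$, this yields $1/x_j\le\sqrt M\,X^{M-2}$.

Both cases give (12). Now (11) gives $\eta GT\le M^2X^{M-1}\le(3X)^{M-1}$, which is the claim.

**(c)** By Lemma 4.2(c), uniqueness forces $\pi^*=e_i$ and $\Delta>0$. If $\delta_T<\Delta/2$, the same lemma gives $\pi_T(i)>1/2$. Otherwise $X\le18\kappa G/\Delta$. In that case $x_i=\Phi_T\le4$ and (12) give

$$\pi_T(i)=\frac1{x_iZ_T}\ge\frac1{8M^2X^{M-2}}.\qquad∎$$

### D.2 Proof of Theorem 5.6

The MDP has a live state and an absorbing state with zero reward. At the live state:

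- controller $1$ earns $1/2$ and stays;
- controller $2$ earns $1-\varepsilon$ and leaves;
- controllers $3,\dots,M$ earn $0$ and leave.

In this proof, subscripts on $\pi$, $x$ and $z$ index controllers. The live state has value $1-D$, where

$$D=\frac{\varepsilon\pi_2+\sum_{m\ge3}\pi_m}{1-\pi_1/2}\in[0,1].$$

The error is $\delta=D/2$. The advantages at the live state are

$$\tilde A_1=D/2,\qquad\tilde A_2=D-\varepsilon,\qquad\tilde A_m=D-1\quad(m\ge3),$$

and $A_m=\tilde A_m/(2-\pi_1)$. Thus (P) holds with $\pi^*=e_1$, and $d_\mu^{\pi^*}=\mu$. For $\varepsilon>0$, the optimum is unique and $\Delta=\varepsilon/2$.

Let $a_t$ be the value of $\eta/((2-\pi_1)Z)$ at time $t$, and put $\sigma_t=\sum_{k<t}a_k$. Since $\eta\le1/4$, we have $a_t\le\eta/Z_t\le1/12$. Also $\sigma_t\to\infty$. Otherwise (9) would bound every $x_m$, so $Z_t$ would be bounded and $a_t$ would be bounded below, a contradiction.

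Consider the times with $\varepsilon\sigma_t\le1/2$. Since $\delta_1\le1/2$, inequality (10) shows that the sum of $z_2^2$ over all steps is at most $1/6$. By (9), $x_2^+\le(1+z_2^2)x_2+\varepsilon a_t$. Hence $x_2\le\frac32e^{1/6}<2$ at these times.

The terms containing $D$ cancel in the following two combinations of (9):

$$(2x_1-x_2)^+\ge2x_1-x_2-\varepsilon a_t-2z_2^2,$$

$$(x_m-x_2)^+\ge x_m-x_2+(1-\varepsilon)a_t-2z_2^2\qquad(m\ge3).$$

Summing from the initial point $x=(1,\dots,1)$ gives

$$2x_1-x_2\ge\tfrac16,\qquad x_m\ge(1-\varepsilon)\sigma_t-\tfrac13\quad(m\ge3).\tag{13}$$

The first inequality gives $x_1\ge1/12$ and $\pi_1\le2\pi_2$. So $\pi_1\le2/3$, and

$$\delta_t\ge\frac\varepsilon2\cdot\frac{1-\pi_1}{1-\pi_1/2}\ge\frac\varepsilon4.$$

By (8), we also have

$$Z_t\ge\frac1{x_2}\ge\frac1{12}\prod_{m\ge3}x_m,\qquad\pi_1\le\frac{12}{Z_t}.\tag{14}$$

**(a)** Let $I=\{t:\frac1{4\varepsilon}\le\sigma_t\le\frac1{2\varepsilon}\}$. Then

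$$\sum_{t\in I}a_t\ge\frac1{4\varepsilon}-\frac1{12}\ge\frac1{5\varepsilon}.$$

For $t\in I$ and $m\ge3$, inequality (13) and $\varepsilon\le1/12$ give $x_m\ge\frac1{4\varepsilon}-\frac7{12}\ge\frac1{5\varepsilon}$. By (14),

$$a_t\le12\eta(5\varepsilon)^{M-2},\qquad\pi_1\le144(5\varepsilon)^{M-2}.$$

The second inequality bounds $c$. The first gives $|I|\ge(5\varepsilon)^{-(M-1)}/(12\eta)$. Since $\delta_t\ge\varepsilon/4$ for all $t\le\max I$, the claim follows.

**(b)** If $\varepsilon=0$, then (13) and (14) hold at all times. Since $\sigma_t\to\infty$, the weight of controller $1$ tends to zero. ∎

## Appendix E. Proof of Theorem 5.7

Let $\mathbb E_t$ denote expectation given the rounds before $t$, and put $z=\theta_{t+1}-\theta_t$. The state $s_\tau$ has law $d_\mu^{\pi_t}$. Given $(s_\tau,m_\tau)$, the reward $r_{\tau+\tau'}$ has mean $\tilde Q^{\pi_t}(s_\tau,m_\tau)/H$. Therefore

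$$\mathbb E_tz=\frac{\alpha_t}Gg_t,\qquad\sum_mz_m=0,\qquad|z_m|\le1,\qquad\mathbb E_tz_m^2\le\alpha_t^2\pi_t(m).$$

The identities (8) remain valid. From $e^{-z}\le1-z+z^2$ we get

$$\mathbb E_tx_m^+\le x_m-\frac{\alpha_tA_m}{GZ_t}+\frac{\alpha_t^2}{Z_t}.\tag{15}$$

Average (15) with weights $\pi^*_m$, apply (Q) and telescope. This gives

$$\mathbb E\sum_{t\le T}\frac{\alpha_t\delta_t}{Z_t}\le\kappa G\Big(1+\sum_{t\le T}\alpha_t^2\Big).\tag{16}$$

Next put $S_t=\sum_{k<t}\alpha_k/Z_k$ and $Y=(\sum_{t\le T}\alpha_t/M)^{1/M}$. We claim that

$$\Pr(S_{T+1}\le pY/4)\le p\qquad\text{whenever }pY\ge2.\tag{17}$$

Let $L=(pY-1)/2\ge pY/4$, and let $\bar x_t$ be the mean of the $x_m$ at time $t$. The time $\zeta=\inf\{t:S_{t+1}>L\}$ is a stopping time, because $S_{t+1}$ is known before round $t$.

By (15), $\mathbb E_t\bar x_{t+1}\le\bar x_t+2\alpha_t/Z_t$. Hence

$$\bar x_{t\wedge\zeta}+2(L-S_{t\wedge\zeta})$$

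is a nonnegative supermartingale. It starts at $pY$ and dominates $\bar x_{t\wedge\zeta}$. By the maximal inequality, $\sup_t\bar x_{t\wedge\zeta}\le Y$ with probability at least $1-p$.

On this event, suppose that $S_{T+1}\le L$, so that $\zeta>T$. Maclaurin's inequality and (8) give $Z_t\le M\bar x_t^{M-1}\le MY^{M-1}$ for $t\le T$. Then $S_{T+1}\ge Y>L$, a contradiction. This proves (17).

**Part (b).** If $pY\ge2$, combine (17) with Markov's inequality applied to (16), and use $M^{1/M}\le3/2$. If $pY<2$, the claimed bound exceeds $H$ and holds trivially.

**Part (a).** Letting $T\to\infty$ and then $p\to0$ in (17) shows that $\sum_t\alpha_t/Z_t=\infty$ almost surely. By (16), $\sum_t\alpha_t\delta_t/Z_t<\infty$ almost surely. Hence $\liminf_t\delta_t=0$.

The Hessian bound in Lemma 4.1 gives

$$\mathbb E_t\delta_{t+1}\le\delta_t-\frac{\alpha_t}G\|g_t\|^2+\frac G4\alpha_t^2.$$

So $\delta_t+\frac G4\sum_{k\ge t}\alpha_k^2$ is a nonnegative supermartingale. Therefore $\delta_t$ converges almost surely, and its limit is $0$. ∎
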